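# Padded Transformers Need Provably Fewer Pilots than Small-State Recurrent Receivers on Weak Polynomial-Phase Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

In in-context estimation (ICE), a sequence model detects a transmitted symbol from a prompt of pilots. Attention is known to be optimal on certain static channels with long prompts, but so is a running average. We show that on time-varying channels the choice of architecture can change the number of pilots by an arbitrarily large power.

We study a single-antenna channel whose phase is an unknown polynomial of degree $D$, under a prior of bounded density. The per-sample signal-to-noise ratio $\gamma$ tends to zero, and the query symbol is spread over $\Theta(1/\gamma)$ samples. A three-layer transformer of constant width approaches the loss of a receiver that knows the channel with $O(D^2\gamma^{-1}\log(D/\gamma))$ pilots. It is padded with blank tokens, polynomially many for fixed $D$.

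For constant acceleration ($D=2$), the best recurrent receiver with $\gamma^{-o(1)}$ bits of state needs exactly $\gamma^{-4+o(1)}$ pilots. For any fixed $D$, every recurrent receiver with $\gamma^{-1+\delta}$ bits needs $\Omega(\gamma^{-\delta D/3})$ samples, however much it computes. This last bound also covers multi-pass and single-layer attention receivers with the same total bit budget. When $D$ grows under the uniform prior, it becomes exponential in a power of $1/\gamma$. These results concern expressivity, not training.

## 1 INTRODUCTION

A pre-trained transformer can solve a new task from the examples in its prompt (Garg et al., 2022). Kunde et al. (2025) cast symbol detection in this form and called it in-context estimation. The examples are pilots, and the channel depends on a latent context such as the velocity of the user. They proved that one softmax attention layer computes the true posterior for constant-modulus symbols on a static channel, in the limit of infinitely many pilots. Their evidence for finite prompts and time-varying channels is experimental.

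This theory gives no reason to prefer attention. On a static channel, a recurrent receiver that averages the pilots is also optimal. The experiments point both ways. The recurrent network of Kunde et al. (2025) could not serve several velocities at once, while Song et al. (2024) found state-space models competitive with transformers. We therefore ask:

> *If a recurrent receiver has ample state to describe and track the channel, can a moderately longer prompt always make up for its lack of attention?*

The answer is no. We show this for a one-ray channel whose path length is a polynomial of degree $D$ in time, observed at low signal-to-noise ratio (SNR) $\gamma$. Over $n$ samples this context is described by $O(D^2\log n)$ bits, so storing it is easy. Finding it is hard, because each sample carries very little evidence. Earlier work is reviewed in Appendix A.

The contributions below assume a single antenna, a query spread over $\Theta(1/\gamma)$ samples and, for the lower bounds, a prior of bounded density.

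- **A finite-pilot guarantee.** A three-layer transformer of constant width, padded with blank tokens, is within any prescribed tolerance of Bayes-optimal for the uniform prior at each prompt length. Under every prior, it approaches the known-channel loss with $O(D^2\gamma^{-1}\log(D/\gamma))$ pilots (Theorem 2).
- **The exact cost of recurrence under acceleration.** For $D=2$, recurrent receivers with subpolynomial state need $\gamma^{-4+o(1)}$ pilots, and this many suffice (Theorems 7 and 8).
- **No polynomial exchange of pilots for state.** With $\gamma^{-1+\delta}$ bits, at least $\Omega(\gamma^{-\delta D/3})$ samples are needed (Theorem 5). The proof uses only that the moments of the channel up to order $2D$ are those of independent phases. It applies to any tree of processors whose links carry this many bits, which includes bidirectional recurrent networks and single-layer attention.

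## 2 PROBLEM FORMULATION: IN-CONTEXT ESTIMATION AT LOW SNR

**Notation.** We write $[n]=\{0,\dots,n-1\}$. Logarithms are natural. The letters $C,c$ denote positive constants, which are absolute unless indicated otherwise.

**Definition 1 (ICE with a spread query).** Let $\gamma\in(0,1]$ and $n=N+L$. The receiver observes
$$y_t=\sqrt\gamma\,h_tx_t+z_t,\qquad t\in[n],$$
where $|h_t|=1$ and the $z_t$ are i.i.d. $\mathcal{CN}(0,1)$. Symbols lie in $\{\omega^s:s\in[S]\}$, with $\omega=e^{2\pi\mathrm i/S}$ and $S\ge2$. The first $N$ symbols are known pilots. The last $L$ all equal $\omega^s$, where $s$ is uniform on $[S]$. The channel, pilots, noise and $s$ are independent. The receiver outputs a distribution $p$ on $[S]$, and its loss is $\mathbb E[-\log p(s)]$.

The SNR of the query symbol is $\gamma L$. Spreading makes reliable detection possible even when $\gamma$ is small.

**Assumption 2 (Polynomial phase).** For some $D\ge1$,
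$$h_t=h_t(\theta)=\exp\Big(\mathrm i\sum_{j=0}^D\theta_jt^j\Big),\qquad\theta\in(\mathbb R/2\pi\mathbb Z)^{D+1}.$$
The prior of the context $\theta$ has density at most $\kappa$ with respect to the uniform distribution.

Here $\theta_1$ is the Doppler shift and $\theta_2$ is proportional to the acceleration. A uniform prior on any fixed box of such parameters is allowed.

We use two elementary facts. First, a time shift acts on $\theta$ by an integer matrix of determinant one, so $(h_t)$ is stationary under the uniform prior. Second, there is a regular grid $\Theta(n,\alpha)$ with $\lceil2\pi(D+1)n^D/\alpha\rceil^{D+1}$ points such that rounding $\theta$ to it changes every phase on $[n]$ by at most $\alpha$.

**Optimal estimation:** Let $\mathcal L^*$ be the optimal loss when $\theta$ is known. It depends only on $S$ and $\gamma L$. Write $x_t(s)$ for the symbol sequence when the query is $s$. Under the uniform prior the posterior is
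$$\bar p(s\mid y)\propto\int e^{T(\theta,s)}\,d\theta,\qquad T(\theta,s)=2\sqrt\gamma\sum_{t\in[n]}\operatorname{Re}\big(y_t\overline{x_t(s)h_t(\theta)}\big).\tag{1}$$

**Definition 3 (Receivers).** A *recurrent receiver with $m$ bits* has states $\sigma_{t+1}=F_t(\sigma_t,y_t)\in\{0,1\}^m$, starting from a fixed $\sigma_0$. Its output is a function of $\sigma_n$.

A receiver of *bandwidth $m$* is a balanced binary tree of processors whose leaves hold $y_0,\dots,y_{n-1}$. Messages travel in both directions on a fixed schedule, and at most $m$ bits cross each edge in total. The output is a function of at most $m$ bits sent along an extra edge above the root.

All maps are arbitrary measurable functions. They may depend on the position, on all pilot symbols and on a shared random seed.

At finite precision, the first class contains recurrent networks, state-space models, causal linear attention and causal convolutions, with the state counted over all layers. A recurrent receiver making $P$ passes has bandwidth $O(Pm)$, since its state enters and leaves each subtree once per pass.

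A single attention layer read at one token also fits the second class. Its query vectors go down the tree, and finite-precision partial sums come up. Appending blank tokens does not help either class, because computation is already free.

Define the *advantage* $\mathrm{adv}$ of a receiver as the largest probability of guessing $s$ from its final $m$ bits, minus $1/S$. Conditional entropy is at least conditional min-entropy, so
$$\text{loss}\ \ge\ -\log(1/S+\mathrm{adv})\ \ge\ \log S-S\cdot\mathrm{adv}.\tag{2}$$

## 3 ICE WITH A THREE-LAYER SOFTMAX ATTENTION TRANSFORMER

We first bound the loss of (1). All lemmas are proved in Appendix B.

**Lemma 1.** For $N\ge2$, the loss of $\bar p$ is the same at every $\theta$. It lies between $\log S-\gamma N$ and $\mathcal L^*+CD^2L\log N/N$.

Our transformer has causal softmax attention, residual connections, gated linear (bilinear) units and fixed positional encodings. A *blank token* carries only its positional encoding.

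**Theorem 2 (Finite-pilot optimality of a padded transformer).** Let $N\ge2$ and $\varepsilon\in(0,1)$. There is a transformer with three single-head layers and width $O(S)$, reading the prompt followed by $S(n/\varepsilon)^{O(D^2)}$ blank tokens, whose loss at every $\theta$ exceeds that of $\bar p$ by at most $\varepsilon$. Under every prior, its loss is therefore at most
$$\mathcal L^*+\frac{CD^2L\log N}{N}+\varepsilon .$$

*Proof.* Replace the integral in (1) by a sum over $\Theta(n,\alpha)$ with $\alpha=\varepsilon/(12n)$. This changes $\log\bar p$ by at most $4\alpha\sum_t|y_t|$, whose mean is at most $\varepsilon/2$.

For each pair $g=(\theta,s)$ with $\theta$ in the grid, append a group of $n$ blank tokens $(g,t)$, $t\in[n]$. Encode $t$ and $g$ as equally spaced points on two unit circles. The encoding of $(g,t)$ also contains a flag for $t=n-1$, the one-hot vector of $s$, and the number
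$$c_{g,t}=2n\sqrt\gamma\;\overline{h_t(\theta)}\;\omega^{-s\mathbf 1\{t\ge N\}}.$$
The embedding of prompt token $t$ forms $\tilde y_t=y_t\bar x_t$ for pilots and $\tilde y_t=y_t$ for the query. Let $\beta$ be large.

1. In the first layer, the score is $\beta$ times the inner product of the $t$-encodings, and blank tokens have zero keys. Token $(g,t)$ thus reads $\tilde y_t$. Its gated unit computes $\operatorname{Re}(c_{g,t}\tilde y_t)$.
2. In the second layer, the score is $\beta$ times the inner product of the $g$-encodings, and prompt tokens have zero keys. The flagged token of group $g$ averages over its group and obtains $T(\theta,s)$.
3. In the third layer, the last token scores each token by its second-layer output, plus $\beta$ if it is flagged. The values are the one-hot labels, or the uniform vector for prompt tokens.

As $\beta\to\infty$, the output is the grid version of (1).

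For finite $\beta$, let $M\ge n/\varepsilon$ be the number of tokens and $Y=\max_t|y_t|$. The score gaps in the first two layers are at least $\beta/M^2$. Each $T(\theta,s)$ is therefore computed to within $CM^2e^{-\beta/M^2}Y$. All second-layer outputs are at most $2nY$ in modulus, so unflagged tokens add at most $Me^{-\beta+4nY}$ to the loss. Since $\mathbb Ee^{4nY}\le e^{Cn^2}$, the choice $\beta=CM^3$ makes the total extra loss at most $\varepsilon/2$. $\square$

For inputs of polynomial size, all activations and Lipschitz constants are polynomial in $M$. Hence $O(\log M)$ bits per number reproduce the output probabilities to inverse-polynomial accuracy.

## 4 ICE WITH RECURRENT AND BANDWIDTH-LIMITED RECEIVERS

Both lower bounds show that the likelihood of the receiver's output is close to a low-degree polynomial in the channel. The main task is to control the high-degree remainder, whose moments can be enormous.

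### 4.1 Expanding the likelihood

Let $G$ be the unit circle, or a finite group of roots of unity containing the constellation. Label each character $w\mapsto w^a$ of $G$ by an exponent of least absolute value. For a vector $a$ of labels, the monomial $w^a=\prod_tw_t^{a_t}$ has *degree* $|a|=\sum_t|a_t|$.

A law on $G^n$ is *balanced to order $K$* if $\mathbb Ew^a=0$ whenever $0<|a|\le K$. Every $K$-wise independent law with uniform marginals qualifies.

Suppose the law of $h$ has density at most $\kappa$ with respect to a reference law $\pi$. Fix the pilots, the seed and $s$, and put $w_t=h_tx_t$. Multiplication by the fixed $x_t$ only rotates the coefficients of a polynomial, so it preserves every property of $\pi$ used below.

Let $Q$ be the law of $y$ when $w$ is uniform on $G^n$. It is a product measure and does not depend on $s$. The likelihood ratio of one sample with respect to $Q$ has a Fourier expansion
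$$\lambda(y_t,w_t)=\sum_a\varphi_a(y_t)w_t^a,$$
where $\varphi_0=1$ and $\mathbb E_Q\varphi_a=0$ for $a\ne0$. For vectors $a$, write $\varphi_a(y)=\prod_t\varphi_{a_t}(y_t)$.

We attach a *record* $R_I$ to intervals $I$. In a tree, $R_I$ is the transcript on the edge above the subtree with leaves $I$. For a recurrent receiver and $I=[t,t')$, it is $(\sigma_t,\sigma_{t'})$. Given a cutoff $k$, define
$$r_I=\mathbb E_Q\Big[\prod_{t\in I}\lambda(y_t,w_t)\,\Big|\,R_I\Big],\qquad r_I^{(j)}=\sum_{|a|=j,\ \operatorname{supp}a\subseteq I}w^a\,\mathbb E_Q[\varphi_a\mid R_I],$$
$$\ell_I=\sum_{j=0}^kr_I^{(j)},\qquad\xi_I=r_I-\ell_I .$$
These are real functions of $(y,w)$. We have $r_I\ge0$, $r_I^{(0)}=1$, and $\mathbb E_Qr_I=\mathbb E_Q\ell_I=1$ for every $w$.

Let $I,J$ be siblings in the tree, or adjacent intervals of a recurrent receiver. Fixing $R_I,R_J,R_{I\cup J}$ imposes separate conditions on $y_I$, on $y_J$ and on the remaining samples. The condition on $y_I$ is that this part, when given the incoming bits of $R_I$, produces its outgoing bits. It depends only on $R_I$, and likewise for $J$. Since $Q$ is a product measure,
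$$r_{I\cup J}=\mathbb E_Q[r_Ir_J\mid R_{I\cup J}],\qquad\ell_{I\cup J}=\mathbb E_Q\Big[\sum_{i+j\le k}r_I^{(i)}r_J^{(j)}\,\Big|\,R_{I\cup J}\Big].\tag{3}$$

In the lower-bound proofs, $\mathbb E$ averages over independent $y\sim Q$ and $h\sim\pi$. The norm $\|\cdot\|_q$ instead averages over $y\sim Q$ and an independent uniform $w\in G^n$.

The function $r_{[n]}$ is the likelihood ratio of the receiver's final bits. Under $Q$, any guess of $s$ succeeds with probability $1/S$. Consequently,
$$\mathrm{adv}\le\kappa\,\sup\,\mathbb E|r_{[n]}-1|,\tag{4}$$
where the supremum is over the pilots, the seed and $s$.

**Lemma 3.** (a) If $R_I$ takes at most $2^m$ values, then for all $j\ge1$ and $q\ge2$,
$$\|r_I^{(j)}\|_q\le\big(C\gamma q(m+q)\big)^{j/2}.$$
(b) If $|I|=1$, then $\mathbb E_Q\xi_I^2\le(C\gamma)^{k+1}$ for every $w$.

The bound in (a) does not depend on the length of $I$.

**Lemma 4.** Let $\theta$ be uniform.

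(a) The law of $h(\theta)$ is balanced to order $2D+1$.

(b) Let $D=2$, $3\le j\le6$ and $\zeta>0$. If $f=\sum_ac_aw^a$ has degree at most $j$ and involves at most $u$ consecutive coordinates, then
$$\mathbb E|f(h(\theta))|^2\le C_\zeta\,u^{j-3+\zeta}\sum_a|c_a|^2.$$

### 4.2 A lower bound for every balanced channel

**Theorem 5 (Limited bandwidth).** Let the law of $h$ have density at most $\kappa$ with respect to a law balanced to order $2k$. Every receiver of bandwidth $m\ge k\ge1$ satisfies
$$\mathrm{adv}\le\kappa\Big(C\sqrt{\gamma m}+n^{3/2}(Ck\gamma m)^{k/2}\Big).$$
Under Assumption 2, this holds with $k=D$.

*Proof.* Put $\delta_I=\mathbb E(\ell_I-r_I)_+$. Since $\mathbb E\xi_I=0$, we have $\mathbb E|\xi_I|=2\delta_I$. It therefore suffices to bound the likelihood from below.

For siblings $I,J$, define
$$P=\sum_{i+j\le k}r_I^{(i)}r_J^{(j)},\qquad X=\max_{1\le j\le k}\max\big(|r_I^{(j)}|,|r_J^{(j)}|\big)^{1/j}.$$
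We claim the pointwise inequality
$$(P-r_Ir_J)_+\le\tfrac43(\ell_I-r_I)_++\tfrac43(\ell_J-r_J)_++2(8X)^k.\tag{5}$$

If $X>1/4$, then $P\le\sum_{j\le k}(j+1)X^j\le2(8X)^k$. As $r_Ir_J\ge0$, (5) follows.

If $X\le1/4$, then $\ell_I,\ell_J\in[2/3,4/3]$ and $|\ell_I\ell_J-P|\le\sum_{j>k}(2X)^j\le(2X)^k$. Also,
$$\ell_I\ell_J-r_Ir_J\le\ell_I\ell_J-\min(\ell_I,r_I)\min(\ell_J,r_J)\le\ell_J(\ell_I-r_I)_++\ell_I(\ell_J-r_J)_+ .$$
This proves (5).

For $1\le j\le k$, take $q=2\lfloor k/j\rfloor$, so that $q\ge k/j$. The polynomial $(r_I^{(j)})^q$ has degree at most $2k$. Its mean is thus the same as for uniform $w$, and Lemma 3(a) gives
$$\mathbb E|r_I^{(j)}|^{k/j}\le\|r_I^{(j)}\|_q^{k/j}\le(Ck\gamma m)^{k/2}.$$
Summing over $j$ and the two siblings bounds $\mathbb EX^k$. By (3), (5) and Jensen's inequality,
$$\delta_{I\cup J}\le\tfrac43(\delta_I+\delta_J)+(Ck\gamma m)^{k/2}.$$
Lemma 3(b) handles the leaves. The tree has depth $\lceil\log_2n\rceil$ and $\log_2(8/3)<3/2$, so $\delta_{[n]}\le n^{3/2}(Ck\gamma m)^{k/2}$.

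Finally, balance and Lemma 3(a) with $q=2$ give $\mathbb E|\ell_{[n]}-1|\le\sum_{j\ge1}(C\gamma m)^{j/2}$. This is $O(\sqrt{\gamma m})$ unless $\gamma m\ge c$, in which case the theorem is trivial. Now apply (4). The last assertion follows from Lemma 4(a). $\square$

### 4.3 The exact exponent under constant acceleration

The preceding proof adds errors in absolute value. A sharp exponent requires adding them in squares, but rare states can make the second moment of $\xi_I$ very large. We therefore measure errors by
$$\Phi(x)=\sqrt{1+x^2}-1,$$
which is quadratic near zero and linear at infinity.

**Lemma 6.** Let $D=2$, let $\pi$ be the law of $h(\theta)$ for uniform $\theta$, and take $k=3$. Consider a recurrent receiver with $m\ge1$ bits and $\eta=\gamma m\le1$. Let $I$ immediately precede $J$, with $|I|+|J|\le u$. For $\tau\in(0,1/2]$ and $\zeta\in(0,1)$,
$$\mathbb E\Phi(\xi_{I\cup J})\le(1+18\tau^2)\,\mathbb E\Phi(\xi_I)+C_0\,\mathbb E\Phi(\xi_J)+C_{\tau,\zeta}\,u^{1+\zeta}\eta^4,$$
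where $C_0\ge1$ is absolute.

**Theorem 7 (Fourth-power law).** Under Assumption 2 with $D=2$, every recurrent receiver with $m\ge1$ bits satisfies, for every $\zeta\in(0,1)$,
$$\mathrm{adv}\le C_\zeta\,\kappa\Big(\sqrt{\gamma m}+\sqrt{n^{1+\zeta}(\gamma m)^4}\Big).$$

*Proof.* We may assume that $\eta=\gamma m\le1$ and $n^{1+\zeta}\eta^4\le1$. Let $\mathcal E(u)$ be the largest value of $\mathbb E\Phi(\xi_I)$ over intervals of length at most $u$. Lemma 3(b) gives $\mathcal E(1)\le C\eta^4$.

Choose an integer $b\ge4$ with $e^{18}C_0\le b^\zeta/2$, and set $\tau=b^{-1/2}$. Split an interval of length at most $bu$ into at most $b$ pieces of length at most $u$. Join them from left to right using Lemma 6. Since $(1+18/b)^b\le e^{18}$,
$$\mathcal E(bu)\le\tfrac12b^{1+\zeta}\mathcal E(u)+C_\zeta(bu)^{1+\zeta}\eta^4.$$
Induction over powers of $b$ gives $\mathcal E(n)\le C_\zeta n^{1+\zeta}\eta^4$. By Jensen's inequality, $\mathbb E|\xi_{[n]}|\le C_\zeta\sqrt{n^{1+\zeta}\eta^4}$.

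Lemmas 3 and 4 give $\mathbb E|\ell_{[n]}-1|\le C_\zeta(\sqrt\eta+n^{\zeta/2}\eta^{3/2})$. The term $n^{\zeta/2}\eta^{3/2}$ is at most $\sqrt\eta$ if $n\eta\le1$, and at most $\sqrt{n^{1+\zeta}\eta^4}$ otherwise. Now apply (4). $\square$

A randomized form of classical serial search attains this exponent. The proof is in Appendix B.

**Theorem 8 (Serial search).** Fix $D,S$ and $E,\varepsilon>0$, and let $L=\lceil E/\gamma\rceil$. For small $\gamma$, a recurrent receiver with $O(\log^2(1/\gamma))$ bits has loss at most $\mathcal L^*+\varepsilon$ at every $\theta$, using
$$N=\gamma^{-1-D(D+1)/2}\,\log^{O(1)}(1/\gamma)$$
pilots. The implied constants depend on the fixed parameters.

### 4.4 The separation

Fix $S$, $\kappa$ and $E>0$. Let $L=\lceil E/\gamma\rceil$ and $\gamma\to0$, so that $\mathcal L^*$ converges to a value below $\log S$. Fix a positive $\varepsilon$ smaller than this gap. Say that a receiver *succeeds* if its loss is at most $\mathcal L^*+\varepsilon$.

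**Corollary 9.** Under Assumption 2, the padded transformer succeeds with $O(D^2\gamma^{-1}\log(D/\gamma))$ pilots. In contrast:

1. Let $D=2$ and $C'\log^2(1/\gamma)\le m\le\gamma^{-o(1)}$, with $C'$ a sufficiently large constant. The least number of pilots with which an $m$-bit recurrent receiver succeeds is $\gamma^{-4+o(1)}$.
2. Fix $D$ and $\delta\in(0,1)$. Success with bandwidth $\gamma^{-1+\delta}$ requires $N+L=\Omega(\gamma^{-\delta D/3})$.
3. Fix $a\in(0,1/5)$, let $D=\lceil\gamma^{-a}\rceil$, and take the uniform prior. Success with bandwidth $\gamma^{-1+2a}$ requires $N>\exp(\gamma^{-a})$.

*Proof.* The first claim is Theorem 2. By (2), success requires an advantage bounded away from zero. Part 1 then follows from Theorems 7 and 8. Parts 2 and 3 follow from Theorem 5 with $k=D$. In part 3, $Ck\gamma m=O(\gamma^a)$, so the advantage tends to zero whenever $n\le2\exp(\gamma^{-a})$. $\square$

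In part 3, the context over the whole horizon takes only $O(\gamma^{-3a})$ bits, far fewer than the receiver has.

The threshold $m\approx1/\gamma$ is also correct, up to factors polynomial in $D$ and $\log(1/\gamma)$. A receiver with that much state can store the transformer's entire prompt at logarithmic precision and evaluate (1).

## 5 CONCLUSION

On weak polynomial-phase channels, acquiring a latent context from few pilots takes far more state than describing it. Under constant acceleration, the pilot requirement has exponent one in $1/\gamma$ for a padded transformer and exactly four for recurrent receivers with subpolynomial state. The gap grows without bound with the degree, and no training procedure can remove it.

The comparison concerns pilots. The transformer retains the whole prompt and performs an exhaustive search through its blank tokens, whose number is superpolynomial when $D$ grows. We have not shown that training finds it. The lower bounds are asymptotic in $\gamma$ and weaken as the prior narrows. They do not cover Clarke's Gaussian fading model, so they do not by themselves explain the experiment of Kunde et al. (2025).

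For $D\ge3$ and subpolynomial state, we place the exponent between $D/3$ and $1+D(D+1)/2$. Its exact value remains open.

## A Additional Related Work

### A.1 Attention and recurrence

Sanford et al. (2023) and Jelassi et al. (2024) separate transformers from recurrent models on retrieval and copying tasks. There, the content to be recalled does not fit in the state. Here it fits easily, and the receiver may observe it for as long as it likes. Arda et al. (2026) compare the two architectures for in-context learning. The simulation of an attention layer by communication follows Sanford et al. (2023). Our blank tokens are the pause tokens of Goyal et al. (2024).

### A.2 Memory lower bounds

Raz (2016) showed that limited memory can force exponentially many samples in parity learning. Garg et al. (2021) and the recent preprint arXiv:2612.49123 strengthen this for noisy labels. Shamir (2014) and Garg et al. (2026) prove polynomial tradeoffs for planted problems. These works draw fresh random examples. In our problem, the signal is a deterministic function of the context and of a public clock.

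The closest methods come from work on bounded independence plus noise (Haramaty et al., 2018; Forbes and Kelley, 2018). We take from Forbes and Kelley the idea of truncating a program's Fourier expansion as it runs. Their error bound grows with the number of states, so the required independence grows with the memory. Theorem 5 instead handles $\gamma^{-1+\delta}$ bits and polynomially long inputs with a constant order of independence, and it permits interaction.

Lemma 3 adapts the standard level-$k$ inequality (O'Donnell, 2014, Chapter 9), which Lee (2019) used for product tests. The further ingredients here are the one-sided recursion (5) and the multiscale argument of Section 4.3.

### A.3 In-context learning and acquisition in wireless systems

Zecchin et al. (2024) study in-context equalization empirically. Polynomial-phase estimation and serial search are classical (Peleg and Friedlander, 1995; Polydoros and Weber, 1984). Lemma 1 uses the information argument of Yang and Barron (1999), which Jeon et al. (2024) develop for in-context learning. The counting in Lemma 4(b) is of the kind used by Bourgain (1993) for the periodic Schrödinger equation.

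## B Proofs of the theoretical results

### Proof of Lemma 1

Multiplying every $y_t$ by $h_t(\theta')$ shifts the context by $\theta'$, preserves the noise law and leaves (1) unchanged. The loss is therefore the same at every $\theta$, and we may take $\theta$ uniform. We condition on the pilot symbols throughout.

Let $\mathcal I_u$ be the mutual information between $\theta$ and $(\sqrt\gamma h_t+z_t)_{t\in[u]}$. By stationarity, $\mathcal I_u$ is concave in $u$, with $\mathcal I_0=0$. Write $y^{\rm p}$ and $y^{\rm q}$ for the pilot and query samples. The excess loss over $\mathcal L^*$ is
$$I(s;\theta\mid y)\le I(\theta;s,y^{\rm q}\mid y^{\rm p})=\mathcal I_{N+L}-\mathcal I_N\le\frac LN\,\mathcal I_N.$$

Mutual information is at most the average divergence to any fixed output law. Take the uniform mixture over $\Theta(N,1/N)$ as that law. Every $\theta$ is within divergence $\gamma N\cdot N^{-2}\le1$ of a grid point. Hence
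$$\mathcal I_N\le\log|\Theta(N,1/N)|+1\le CD^2\log N.$$

For the lower bound, $y^{\rm q}$ is independent of $s$ because $\theta_0$ is uniform. Thus
$$I(s;y)=I(s;y^{\rm p}\mid y^{\rm q})\le I(s,y^{\rm q};y^{\rm p})\le\mathcal I_N\le\gamma N.\qquad\square$$

### Proof of Lemma 3

**The coefficients.** We have $\lambda(y,w)=\exp(2\sqrt\gamma\operatorname{Re}(\bar wy))/Z(y)$, where $Z(y)$ is the average of the numerator over $G$. Jensen's inequality gives $Z\ge1$.

Put $v=2\sqrt\gamma|y|$. Taylor terms of order below $|a|$ do not contribute to $\varphi_a$. Therefore $|\varphi_a|\le\min(1,v^{|a|}e^v/|a|!)$. Treating $v\le|a|$ and $v>|a|$ separately gives
$$|\varphi_a(y)|\le\frac{(2e\sqrt\gamma\,|y|)^{|a|}}{|a|!}.\tag{6}$$
Since $\mathbb E_Q|y|^{2j}\le C^jj!$, summing the $L^2$ norms over $|a|>k$ proves (b).

**A hypercontractive inequality.** Let $p\ge2$. Let $(\psi_a)$ be random variables with $\psi_0=1$ and $\mathbb E\psi_a=0$ for $a\ne0$. Suppose that, for some random $V\ge0$,
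$$g^2:=\sum_{a\ne0}|\psi_a|^2\le e^{V/p}-1,\qquad\mathbb Ee^V\le5/4.$$
We claim that, for independent copies $(\psi_{t,a})_a$ of this family,
$$\Big\|\sum_ac_a\prod_t\psi_{t,a_t}\Big\|_p\le\Big(\sum_a|c_a|^2\Big)^{1/2}.\tag{7}$$

First consider one coordinate. Put $U=\sum_{a\ne0}c_a\psi_a$ and $\rho^2=\sum_{a\ne0}|c_a|^2$, normalized so that $|c_0|^2+\rho^2=1$. Then $\mathbb EU=0$ and $|U|\le\rho g$.

If $p\rho^2\le1$, use Taylor's theorem together with $(|c_0|+|U|)^2\le1+g^2$ and $g^2\le(V/p)e^{V/p}$. Since $Ve^{V/2}\le e^V-1$, we get
$$\mathbb E|c_0+U|^p\le|c_0|^p+\frac{p\rho^2}2\,\mathbb E[Ve^{V/2}]\le e^{-p\rho^2/2}+\frac{p\rho^2}8\le1.$$

If $p\rho^2>1$, use $(|c_0|+\rho g)^2\le(1-\rho^2/2)(1+2g^2)$. This gives $\mathbb E|c_0+U|^p\le e^{-1/4}\mathbb Ee^V\le1$.

For several coordinates, write the sum as $F=\sum_a\psi_{t,a}F_a$, with $F_a$ independent of coordinate $t$. Then $\|F\|_p^2\le\|\sum_a|F_a|^2\|_{p/2}\le\sum_a\|F_a\|_p^2$. Induction proves (7).

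**Part (a).** Let $A$ be a large absolute constant. By (6), inequality (7) applies to $\psi_a=\varphi_a/(A\gamma p)^{|a|/2}$, with $V=8e^2|y|^2/A$. It also applies to $\psi_a=w^a/(Ap)^{|a|/2}$, with $V=4/A$. So, for coefficients supported on $|a|=j$,
$$\Big\|\sum c_a\varphi_a\Big\|_p\le(A\gamma p)^{j/2}\|c\|_2,\qquad\Big\|\sum c_aw^a\Big\|_q\le(Aq)^{j/2}\|c\|_2.$$

Fix a value $R$ of the record, with $Q$-probability $Q_R>0$, and put $c_a=\mathbb E_Q[\varphi_a\mid R]$. Hölder's inequality gives
$$\|c\|_2^2=\mathbb E_Q\Big[\sum\bar c_a\varphi_a\,\Big|\,R\Big]\le Q_R^{-1/p}(A\gamma p)^{j/2}\|c\|_2.$$
Take $p=m+q$. By concavity, $\sum_RQ_R^{1-q/p}\le2^{mq/p}\le2^q$. Averaging over $R$ yields $\|r_I^{(j)}\|_q\le2(A^2\gamma pq)^{j/2}$. $\square$

### Proof of Lemma 4

The mean of $h^a$ is one if $\sum_ta_tt^j=0$ for all $0\le j\le D$, and zero otherwise.

(a) Suppose all these sums vanish and $|a|\le2D+1$. The positive and negative parts of $a$ are disjoint multisets of the same size, which is at most $D$. Their first $D$ power sums agree. By Newton's identities the multisets coincide, so $a=0$.

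(b) Call two exponent vectors equivalent if their three sums agree. Inequivalent monomials are orthogonal. By Cauchy–Schwarz, it suffices to bound the size of an equivalence class. Equivalence is invariant under translation, so assume the window is $[u]$.

Write a vector of degree at most three as a signed list of times, with no cancellation. Fix the signs, the signed sum $A$ and the signed sum of squares $B$. A list of length at most two is then determined up to order. Up to a global sign, two cases remain.

For signs $(+,+,-)$,
$$A^2-B=2(t_1-t_3)(t_2-t_3)\ne0.$$
A factorization, together with $A$, determines the list. The divisor bound gives $O_\zeta(u^\zeta)$ choices.

For signs $(+,+,+)$, put $v_i=3t_i-A$. Then
$$2(v_1^2+v_1v_2+v_2^2)=9B-3A^2.$$
This quadratic form represents zero once. The number of representations of a positive integer by $v_1^2+v_1v_2+v_2^2$ is at most six times its number of divisors. Again there are $O_\zeta(u^\zeta)$ choices.

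For degree at most $j$, first choose all but three entries of the list. This can be done in $O(u^{j-3})$ ways. $\square$

### Proof of Lemma 6

Put $\Lambda=u^{1+\zeta}\eta^4$. The symbol $\lesssim$ hides constants depending on $\tau$ and $\zeta$. We use the elementary bounds
$$\Phi(x)\asymp\min(x^2,|x|),\qquad\Phi(2x)\le4\Phi(x),\qquad\Phi(x+x')\le2\Phi(x)+2\Phi(x').$$

**Step 1: tails of the low-degree parts.** Let $f$ be a product of factors $r_I^{(i)}$ and $r_J^{(i)}$ whose degrees sum to $j\in\{3,\dots,6\}$. Apply Lemma 4(b) for fixed $y$, then Hölder's inequality and Lemma 3(a). This gives
$$\mathbb Ef^2\lesssim u^{j-3+\zeta}\eta^j=(u\eta)^{j-4}\Lambda.\tag{8}$$

For either interval and $j=1,2,3$, we claim that
$$\mathbb E\big[|r^{(j)}|^2\,\mathbf 1\{|r^{(j)}|>\tau/6\}\big]\lesssim\Lambda.\tag{9}$$
For $j=1$ and $j=2$, apply (8) to $(r^{(1)})^4$ and $(r^{(2)})^2$. For $j=3$, apply it to $r^{(3)}$ if $u\eta\ge1$, and to $(r^{(3)})^2$ if $u\eta<1$.

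Let $Y$ be the largest of the six numbers $|r_I^{(j)}|,|r_J^{(j)}|$. By (9),
$$\mathbb E\big[Y^2\,\mathbf 1\{Y>\tau/6\}\big]\lesssim\Lambda.\tag{10}$$

**Step 2: the new error.** By (3), $\xi_{I\cup J}=\mathbb E_Q[\xi_Ir_J+\Delta\mid R_{I\cup J}]$, where
$$\Delta=\ell_I\xi_J+\sum_{i,j\le3,\ i+j\ge4}r_I^{(i)}r_J^{(j)}.$$
Let $\mathcal F$ be generated by $w$ and the samples preceding $J$. Because the receiver is recurrent, all quantities indexed by $I$ are $\mathcal F$-measurable. Moreover, $\mathbb E[r_J\mid\mathcal F]=1$ and $\mathbb E[r_J^{(j)}\mid\mathcal F]=0$ for $j\ge1$. Hence $\mathbb E[\Delta\mid\mathcal F]=0$.

Each product $f$ in the sum satisfies $\mathbb E\Phi(f)\lesssim\Lambda$. This follows from (8) if $i+j=4$ or $u\eta<1$. Otherwise $u\eta\ge1$ and $f=vv'$, where $v'$ has degree three. In that case use
$$\Phi(vv')\le2v'^2+v^2\mathbf 1\{|v|>1\},$$
together with (8) and (9).

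On $\{|\ell_I|\le2\}$ we have $\Phi(\ell_I\xi_J)\le4\Phi(\xi_J)$. On the complement we have $Y>1/3$. Using $|\xi_J|\le r_J+|\ell_J|$, then $\mathbb E[r_J\mid\mathcal F]=1$, and then (10),
$$\mathbb E\big[|\ell_I\xi_J|\,\mathbf 1\{|\ell_I|>2\}\big]\le\mathbb E\big[|\ell_I|(1+|\ell_J|)\,\mathbf 1\{|\ell_I|>2\}\big]\lesssim\Lambda.$$
Altogether,
$$\mathbb E\Phi(\Delta)\le C\,\mathbb E\Phi(\xi_J)+C_{\tau,\zeta}\Lambda.\tag{11}$$

**Step 3: propagation of the old error.** For real $x$ and $r\ge0$, define
$$B(x,r)=\Phi(xr)-\Phi(x)-x\Phi'(x)(r-1).$$
For $r\ge1/2$, the second derivative of $\Phi(xr)$ in $r$ is at most $\min(x^2,4)$. So, when $|r-1|\le1/2$,
$$B(x,r)\le2\min(x^2,1)(r-1)^2\le6\Phi(x)(r-1)^2.$$

For all $r\ge0$ we also have $B(x,r)\le1+|r-1|$. Indeed, $|xr|$ is linear in $r\ge0$, and both $|x|-\Phi(x)$ and $|x|-x\Phi'(x)$ lie in $[0,1]$. It follows that $B(x,r)\le C\Phi(r-1)$, uniformly in $x$. This uniformity prevents a large old error from growing.

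Suppose $|r_J-1|>\tau$. If $Y\le\tau/6$, then $|\ell_J-1|\le\tau/2$, and so $|r_J-1|\le2|\xi_J|$. If $Y>\tau/6$, use $\Phi(r_J-1)\le2\Phi(\xi_J)+CY^2$. With (10), we obtain
$$\mathbb EB(\xi_I,r_J)\le6\tau^2\,\mathbb E\Phi(\xi_I)+C\,\mathbb E\Phi(\xi_J)+C_{\tau,\zeta}\Lambda.\tag{12}$$

**Step 4: combining the errors.** Since $0\le\Phi''\le1$ and $|\Phi'|\le1$,
$$\Phi(xr+\Delta)\le\Phi(xr)+\Phi'(xr)\Delta+C\Phi(\Delta).$$
The same bounds show that $v=\Phi'(xr)-\Phi'(x)$ satisfies $|v|\le2$ and $v^2\le2B(x,r)$. Thus $|v\Delta|\le v^2+C\Phi(\Delta)$, and
$$\Phi(xr+\Delta)\le\Phi(x)+\Phi'(x)\big[x(r-1)+\Delta\big]+3B(x,r)+C\Phi(\Delta).$$
Take $x=\xi_I$ and $r=r_J$. The second term has conditional mean zero given $\mathcal F$. Jensen's inequality, (11) and (12) complete the proof. $\square$

### Proof of Theorem 8

Fix a small $\delta>0$. Choose a large constant $A_1$ and then a larger constant $A_2$, both depending on $D$ and $\delta$. Set
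$$J=\lceil A_1\log(1/\gamma)\rceil,\qquad W=\lceil A_2\gamma^{-1}\log(1/\gamma)\rceil.$$
Divide the pilots into $\lceil A_2JW^{D(D+1)/2}\rceil$ slots of length $W$. The shared seed assigns to each slot $i$ an independent uniform context $\theta^i$ and a random priority. Let $\rho_i(\theta,\theta')$ be the root mean square of $h_t(\theta)-h_t(\theta')$ over slot $i$.

**Search.** During slot $i$, the receiver accumulates
$$V_i=\frac1{W\sqrt\gamma}\sum_t\operatorname{Re}\big(y_t\overline{x_th_t(\theta^i)}\big)=1-\tfrac12\rho_i(\theta,\theta^i)^2+\mathcal N\Big(0,\frac1{2\gamma W}\Big).$$
It declares a hit if $V_i\ge1-\delta^2$. It retains the indices of the $J$ hits of highest priority. Accumulators are rounded to multiples of $\gamma^{10}$ and clipped at $\pm\gamma^{-10}$. The state therefore has $O(\log^2(1/\gamma))$ bits.

With probability $1-o(1)$, the noise and rounding error total at most $\delta^2/2$ in every slot. On this event, $\rho_i(\theta,\theta^i)\le\delta$ implies a hit, and a hit implies $\rho_i(\theta,\theta^i)\le2\delta$.

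Measured from the start of a slot, the coefficients of $\theta-\theta^i$ are uniform. If the $j$th lies within $\delta W^{-j}/(D+1)$ of zero for every $j$, then $\rho_i\le\delta$. This has probability $c_{D,\delta}W^{-D(D+1)/2}$. The hit indicators are i.i.d., so there are at least $J$ hits with probability $1-o(1)$. Given that there are at least $J$ hits, the retained slots form a uniformly random $J$-subset.

**Fitting.** At time $N$, the receiver selects any $\hat\theta\in\Theta(n,\delta)$ with $\rho_i(\hat\theta,\theta^i)\le3\delta$ on all retained slots, or a default point if there is none. On the events above, the rounding of $\theta$ qualifies, and $\rho_i(\hat\theta,\theta)\le5\delta$ on every retained slot.

Consider a grid point at distance more than $5\delta$ from $\theta$ on more than a $\delta^2$ fraction of all slots. The retained set misses those slots with probability at most $e^{-\delta^2J}$. The grid has $\gamma^{-O(1)}$ points. For large $A_1$, a union bound shows that, with probability $1-o(1)$,
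$$\frac1N\sum_{t\in[N]}|g_t-1|\le6\delta,\qquad g_t=h_t(\theta-\hat\theta).$$

**Extrapolation.** Differences of order $D+1$ annihilate the phase of $g_t$. For every integer step $v$,
$$|g_t-1|\le\sum_{j=1}^{D+1}\binom{D+1}{j}|g_{t-jv}-1|.$$
For a query time $t$, average this over $L\le v\le N/(D+1)$. All indices on the right lie in $[N]$, and for small $\gamma$ there are at least $N/(2D+2)$ steps. Hence $|g_t-1|\le C_D\delta$ throughout the query.

**Detection.** The receiver accumulates $U=L^{-1/2}\sum_{t\ge N}y_t\overline{h_t(\hat\theta)}$ and outputs
$$p(s)\propto\exp\big(2\sqrt{\gamma L}\operatorname{Re}(\omega^{-s}U)\big).$$
This is the known-channel posterior when $g_t\equiv1$. The noise in $U$ is $\mathcal{CN}(0,1)$ for any $\hat\theta$, and $\log p(s)$ is $4\sqrt{\gamma L}$-Lipschitz in $U$. The excess loss is therefore at most
$$4\gamma L\;\mathbb E\max_{t\ge N}|g_t-1|+o(1)\le4(E+1)C_D\delta+o(1).$$
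Choosing $\delta$ small completes the proof. $\square$
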